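# Two cognitive styles let a suitably wired neural networks society approximate any rotation-equivariant dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the moral foundations model of Vicente, Susemihl, Jericó and Caticha, conformist perceptrons with unit weight vectors in $\mathbb R^D$ learn from their neighbors. A cognitive style $\delta\in[0,1]$ sets the weight given to corroborating opinions. Those authors suggested that a diversity of styles produces cultural wars. We examine this for noiseless gradient learning on uniformly distributed issues. A set of styles guarantees consensus, on every connected network and from almost every initial state, if and only if it consists of one style and either $D\ge4$, or $D=3$ and $\delta=1$. Our main theorem concerns two distinct styles, however close, in any dimension $D\ge3$. Given a continuous rotation-equivariant law of motion for finitely many factions, we construct a connected, undirected, unweighted network whose factions obey that law up to an arbitrarily small velocity error. This holds for all time, from an open set of initial states, and the factions contain almost the whole population. On suitable networks of bounded degree, disagreement also survives a uniformly random start with probability exponentially close to one.

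## I. Introduction

A basic problem of opinion dynamics is to explain why people who try to agree keep disagreeing [1,2]. Societies of neural networks give the problem a precise form, since every change of mind comes from an explicit learning rule [3–5]. In such societies factions have been observed when few issues are debated [3], and when agents learn to distrust each other [6].

Our starting point is the model of Vicente, Susemihl, Jericó and Caticha [5]. Each agent holds a moral vector with $D$ components, $D=5$ in the application to data. Its cognitive style $\delta$ ranges from pure novelty seeking, $\delta=0$, to pure corroboration seeking, $\delta=1$. One conclusion drawn in [5] is that cultural wars are a consequence of the coexistence of styles. The analysis there makes two simplifications: interacting agents have the same style, and all issues are merged into one mean issue.

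We remove both simplifications and take the issues to be uniformly distributed, so that the agenda favors no axis of conflict. Every tie is then attractive at both ends. We work without noise.

For a single style, the closest earlier result is that of Markdahl, Thunberg and Gonçalves [7]; see also [8]. They prove almost global consensus on connected graphs for a class of reciprocal interactions on spheres. Their argument applies here when $D\ge4$, and their theorem covers $D=3$, $\delta=1$. Reciprocity matters: Sidorenko and Thunberg [9] showed that directed weights can produce attracting rotating states in a discrete-time version of the problem.

How much can a second style change? The network stays undirected and unweighted, and the two ends of a tie feel almost the same attraction if the styles are close. We prove that this small difference suffices to approximate every continuous dynamics compatible with the symmetry of the model, on a network built for the purpose. The statement is in the spirit of Smale's theorem on competing species [10].

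The proof borrows several ideas. Prescribing the response of a network through hidden nodes comes from network synthesis [11]. Stabilizing a matrix by separating time scales goes back to Fisher and Fuller [12]. Approximating a vector field with auxiliary sigmoidal units is due to Funahashi and Nakamura [13]. The new steps are the synthesis of arbitrary non-symmetric responses from two conformist styles, and their use to build a group of agents that keeps its shape without outside support.

Section II defines the model and states the results. Section III reduces them to weighted societies, and Section IV treats a single style. Sections V and VI develop the linear response theory and build the rigid group. Section VII proves the main theorem. Sections VIII and IX discuss its meaning and its limits.

## II. Learning model

Let $S$ be the unit sphere of $\mathbb R^D$. Write $T_x$ for its tangent space at $x$, $P_x=I-xx^T$, and $\theta=\theta(x,y)$ for the angle between $x$ and $y$. Integrals over $S$ use the uniform probability measure.

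The psychological cost of [4,5], for opinions $h$ and $h'$, is
$$V_\delta(h,h')=-\tfrac{1+\delta}{2}hh'+\tfrac{1-\delta}{2}|hh'|=-\delta hh'+(1-\delta)(-hh')_+ .$$
An agent with moral vector $x$ has opinion $x\cdot e$ on the issue $e\in S$. Polar coordinates in the plane of $x$ and $y$ give the average cost
$$f_\delta(\theta)=D\int V_\delta(x\cdot e,y\cdot e)\,de=-\delta\cos\theta+\kappa(\sin\theta-\theta\cos\theta),\qquad \kappa=\frac{1-\delta}{\pi}.$$
This is a $C^2$ function of $(x,y)$, because its singularities at $y=\pm x$ are cubic in the distance. The force on $x$ is
$$F_\delta(x,y)=-\nabla_xf_\delta=w(\theta)P_xy,\qquad w(\theta)=\delta+\kappa\theta .\tag{1}$$
Note that $\theta/\pi\le w\le1$ and $|F_\delta|\le1$.

A *society* is a finite simple graph with $N$ agents, each with a style $\delta_i$. Every agent descends its own cost:
$$\dot J_i=\sum_{j\sim i}F_{\delta_i}(J_i,J_j).\tag{2}$$
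This is the continuous-time form of the noiseless learning rule of [5], applied to the average cost. A *perturbed solution* is a Lipschitz path in $S^N$ that satisfies (2) for almost every $t$, up to an error of size at most $1$ for each agent.

The *center* of a set of agents is their normalized mean vector. A tangent vector field $X$ on $S^n$ is *equivariant* if $X(Ry_1,\dots,Ry_n)=RX(y)$ for all $R\in O(D)$. The field (2) has this symmetry.

**Theorem 1.** Let $D\ge3$ and $0\le\delta<\tilde\delta\le1$. Let $X$ be a continuous equivariant vector field on $S^n$. For each $k\le n$ prescribe a style in $\{\delta,\tilde\delta\}$ and a share $\omega_k>0$, with $\sum_k\omega_k=1$.

For every $\varepsilon>0$ there are a connected society with styles in $\{\delta,\tilde\delta\}$, disjoint factions $\mathcal C_1,\dots,\mathcal C_n$, a time unit $\tau>0$ and an open set $U\subset S^N$ with the following properties.

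1. The factions have the prescribed styles, and $\sum_k\big||\mathcal C_k|/N-\omega_k\big|<\varepsilon$.
2. The centers $y=(y_1,\dots,y_n)$ of the factions take every value in $S^n$ on $U$.
3. Along every perturbed solution starting in $U$, each faction keeps angular diameter less than $\varepsilon$, and
$$|\tau\dot y_k-X_k(y)|<\varepsilon\qquad\text{for all }k\text{ and almost all }t\ge0 .$$

Say that a nonempty set $\Delta\subset[0,1]$ *guarantees consensus* if, in every connected society with styles in $\Delta$, almost every solution of (2) converges to a state with $J_1=\dots=J_N$.

**Theorem 2.** Let $D\ge2$. The set $\Delta$ guarantees consensus if and only if $\Delta=\{\delta\}$ and either $D\ge4$, or $D=3$ and $\delta=1$.

**Corollary 3.** Let $D\ge3$ and $\delta\neq\tilde\delta$. There are $c>0$ and arbitrarily large connected societies of bounded degree, with these two styles, that have the following property. From independent uniform initial vectors, with probability at least $1-e^{-cN}$,
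$$\Big|\frac1N\sum_iJ_i(t)\Big|\le1-c\qquad\text{for all }t\ge0 .$$
If $D\ge4$ and all agents of the same graph are given one style, the left side tends to $1$ almost surely.

We record some formulas used throughout. Differentiating twice along geodesics with velocities $u\in T_x$ and $v\in T_y$ gives
$$\operatorname{Hess}f_\delta=w\big[\cos\theta\,(|u|^2+|v|^2)-2u\cdot v\big]+\kappa\,\frac{(u\cdot y+v\cdot x)^2}{\sin\theta}.\tag{3}$$
Let $t\in T_x$ and $t^*\in T_y$ be the unit vectors pointing toward the other agent. Then
$$\begin{aligned}H(x,y)&:=-\nabla_xF_\delta=w\cos\theta\,P_x+\kappa\sin\theta\,tt^T,\\ K(x,y)&:=\partial_yF_\delta=wP_xP_y-\kappa\sin\theta\,t\,t^{*T}.\end{aligned}\tag{4}$$
The terms containing $\kappa$ explicitly are zero when $\sin\theta=0$.

For a fixed style, $K(y,x)=K(x,y)^T$. After parallel transport, $K$ multiplies the direction of the geodesic by $f_\delta''=w\cos\theta+\kappa\sin\theta$, and the orthogonal directions by $w$. It is therefore invertible for $0<\theta<\pi/2$.

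We call a displacement $u_k=\Omega z_k$, with $\Omega$ antisymmetric, a *rotation*. If the points $z_k$ span $\mathbb R^D$, then
$$u_k\cdot z_l+u_l\cdot z_k=0\ \text{ for all }k,l\quad\Longrightarrow\quad u\text{ is a rotation}.\tag{5}$$
Indeed, pairing with the $z_l$ shows that every linear relation among the $z_k$ holds among the $u_k$. So $u_k=\Omega z_k$ for a linear map $\Omega$, which must be antisymmetric.

## III. Weighted societies

A *weighted society* has masses $m_i>0$, symmetric tie weights $A_{ij}\ge0$, and dynamics
$$m_i\dot x_i=\Phi_i(x):=\sum_{j\neq i}A_{ij}F_{\delta_i}(x_i,x_j).$$
An *$\eta$-solution* is a Lipschitz path with $|\dot x_i-\Phi_i/m_i|\le\eta$ almost everywhere. Masses and weights can be simulated by cliques.

**Lemma 4.** Given a weighted society and $\eta>0$, there is a connected society partitioned into classes $\mathcal C_i$ of style $\delta_i$, with
$$\sum_i\Big|\frac{|\mathcal C_i|}{N}-\frac{m_i}{\sum_jm_j}\Big|<\eta,$$
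and there are $\tau>0$ and $\rho\in(0,\eta)$ for which the following holds. If a perturbed solution starts with all class diameters below $\rho$, they stay below $\rho$, and the centers form an $\eta$-solution in the time $t/\tau$.

*Proof.* A small change of masses and weights changes $\Phi_i/m_i$ uniformly little. We may therefore assume that all of them are positive rationals.

Choose integers $L\gg d\ge1$ such that all $Lm_i$ and $d_{ij}=dA_{ij}/m_i$ are integers. Let $\mathcal C_i$ be a clique of size $Lm_i$. Join $\mathcal C_i$ to $\mathcal C_j$ by a biregular bipartite graph with degrees $d_{ij}$ and $d_{ji}$. This graph exists because $Lm_id_{ij}=Lm_jd_{ji}$ and $d_{ij}\le Lm_j$. Constants below do not depend on $L$ or $d$.

The force on an agent from outside its clique, including the perturbation, is at most $c_1d$. Suppose that a class first reaches diameter $\rho\le1$ at a pair $x,x'$. For a member $z$ of that class, the component of $F(x,z)$ toward $x'$ is
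$$w\,\frac{z\cdot x'-(z\cdot x)\cos\rho}{\sin\rho}\ \ge\ w\cot\rho\,(1-z\cdot x)\ \ge\ 0 .$$
The same holds with $x$ and $x'$ exchanged. Each $z$ is at angle at least $\rho/2$ from one of the two, and contributes at least a constant times $\rho^2$ there. Hence the angle between $x$ and $x'$ decreases at rate at least $c_2L\rho^2-2c_1d$. Set $\rho^2=3c_1d/(c_2L)$. The rate is then positive, also at nearby states, so the diameter cannot reach $\rho$.

Every member of $\mathcal C_i$ is within angle $\rho$ of the center $y_i$. Inside a clique,
$$F(x,z)+F(z,x)=w\,(1-\cos\theta)(x+z),$$
and the projection of this vector on $T_{y_i}$ is $O(\rho^3)$. The clique thus contributes $O(L\rho^3)=O(d\rho)$ to $\dot y_i$. The other edges contribute $d\,\Phi_i(y)/m_i+O(d\rho)$, and the perturbation contributes $O(1)$. With $\tau=1/d$ the error is $O(\rho+1/d)$. Take $d$ large, and then $L$ large. ∎

A matrix is *Hurwitz* if all its eigenvalues have negative real part. A Jacobian $B$ of the forces, or a principal block of one, is *stable* if $M^{-1}B$ is Hurwitz for some choice of masses $M$. The next fact is standard in singular perturbation theory.

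**Lemma 5.** Split the agents in two groups, and suppose that $M_2^{-1}B_{22}$ is Hurwitz. Let $\Sigma=B_{11}-B_{12}B_{22}^{-1}B_{21}$ and $M=\operatorname{diag}(M_1,\mu M_2)$. As $\mu\to0$, part of the spectrum of $M^{-1}B$ converges, with multiplicities, to that of $M_1^{-1}\Sigma$. The remaining eigenvalues have real parts tending to $-\infty$. In particular, if $B_{22}$ and $\Sigma$ are stable, so is $B$.

*Proof.* The polynomial $\det(B-\lambda M)$ converges to $\det B_{22}\,\det(\Sigma-\lambda M_1)$, which gives the first group of eigenvalues. The matrix $\mu M^{-1}B$ converges to a block triangular matrix with diagonal blocks $0$ and $M_2^{-1}B_{22}$, which gives the rest. ∎

Passing from $B$ to the Schur complement $\Sigma$ will be called *eliminating* the second group. Eliminations can be done in stages.

## IV. A single cognitive style

With one style, (2) is the gradient flow of $\mathcal H=\sum_{\{i,j\}}f_\delta(\theta(J_i,J_j))$, where the sum runs over edges. The first proposition uses the test directions of [7,8].

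**Proposition 6.** The set $\{\delta\}$ guarantees consensus if $D\ge4$, or if $D=3$ and $\delta=1$.

*Proof.* Put $u=P_xe$ and $v=P_ye$ in (3), and sum over an orthonormal basis of vectors $e$. With $c=\cos\theta$,
$$\sum_e\big[c(|u|^2+|v|^2)-2u\cdot v\big]=-2(1-c)(D-2-c),\qquad \sum_e(u\cdot y+v\cdot x)^2=2(1-c)\sin^2\theta .\tag{6}$$
An edge therefore contributes
$$2(1-c)\big[\kappa\sin\theta-(D-2-c)\,w\big].$$
For $D\ge4$ and $\theta>0$ this is negative, since $(D-2-c)w>w\ge\kappa\sin\theta$. For $D=3$ and $\delta=1$ it equals $-2(1-c)^2$. On a connected graph, the Hessian of $\mathcal H$ thus has a negative direction at every state other than consensus.

The function $\mathcal H$ is $C^2$ and subanalytic on a compact analytic manifold. By the Łojasiewicz–Kurdyka inequality [14], every gradient trajectory converges to a critical point.

Apply the center-stable manifold theorem [15, Theorem III.7] to the time-one map, which is a $C^1$ diffeomorphism. Each critical point with a negative direction has a neighborhood such that the orbits staying in it lie in a disc of positive codimension. Countably many of these neighborhoods cover all such critical points. The trajectories converging to them therefore start in a null set. ∎

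**Proposition 7.** The set $\{\delta\}$ does not guarantee consensus if $D=2$, or if $D=3$ and $\delta<1$.

*Proof.* For $D=2$ we use the familiar twisted state. Place a five-cycle on a regular pentagon. Since $f_\delta''(2\pi/5)>0$, this is a nondegenerate local minimum of $\mathcal H$ modulo rotations.

Let $D=3$ and $\delta<1$, so that $\kappa>0$. Choose $p_2(c)=((1+c)/2)^r$ with $r$ so large that $p_2(\cos\theta)\sin\theta\le\kappa$ for all $\theta\in[0,\pi]$. Then choose $p_1(c)=(1+c)^m$ with $m\ge1$ so large that
$$\int_{-1}^1p_1(c)(1-c)^2\big[(1+c)p_2(c)-1\big]\,dc>0.\tag{7}$$
This is possible because the bracket equals $1$ at $c=1$.

For a continuous tangent field $u$, write $u=u(z)$, $u'=u(z')$ and $c=z\cdot z'$, and put
$$Q(u)=\iint p_1(c)\Big\{\big[c(|u|^2+|u'|^2)-2u\cdot u'\big]+p_2(c)(u\cdot z'+u'\cdot z)^2\Big\}\,dz\,dz'.$$
Expanding gives $Q(u)=\gamma\|u\|^2-\langle u,Bu\rangle$. Here $\gamma>0$, and $B$ is a self-adjoint operator with polynomial kernel that commutes with $O(3)$.

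We claim that $Q(u)>0$ unless $u$ is a rotation. By symmetry, $B$ acts as a scalar on the space of fields $z\mapsto P_za$. By (6) and (7), $Q$ is positive on that space. Its orthogonal complement is $B$-invariant and consists of the fields with $\int u=0$.

For such a field, expand the Cartesian components in spherical harmonics. By the Funk–Hecke formula, the square bracket contributes $2\sum_{\ell\ge1}(\lambda_1-\lambda_\ell)\|u_\ell\|^2$, where
$$\lambda_\ell=\frac{2^m(m!)^2}{(m-\ell)!\,(m+\ell+1)!}\quad(\ell\le m),\qquad\lambda_\ell=0\quad(\ell>m).$$
These numbers are nonincreasing, so the contribution is nonnegative. By (5), the remaining term is positive unless $u$ is a rotation. This proves the claim.

Let $s\ge1$ bound the degree of the kernel in each variable, and let $\mathcal P$ be the space of polynomial tangent fields of degree at most $s$. Choose a finite set $Z\subset S$ on which averaging is exact for polynomials of degree $2s$. Such spherical designs exist [16].

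Define $Q_Z$ and $B_Z$ by averaging over $Z$; the constant $\gamma$ is unchanged. Restriction to $Z$ is an isometry on $\mathcal P$ and intertwines $B$ with $B_Z$. Moreover $B_Z$ vanishes on the orthogonal complement of the restricted fields. Hence $Q_Z$ is also positive except on rotations.

Place an agent at each point of $Z$, with weights $A_{kl}=p_1(z_k\cdot z_l)/w(\theta_{kl})$. The force on $z_k$ is proportional to $P_{z_k}\int p_1(z_k\cdot z)z\,dz=0$. By (3) and $w\le1$, the Hessian of the weighted energy is at least $\frac12|Z|^2Q_Z$. So $Z$ is a nondegenerate local minimum modulo rotations.

A small sublevel set around its orbit traps all $\eta$-solutions once $\eta$ is small. Lemma 4 now gives a connected society with an open set of states that never approach consensus. ∎

## V. Linear response analysis

From now on $D\ge3$ and $\delta<\tilde\delta$. The symbols $F,H,K,f,w,\kappa$ refer to $\delta$, and carry a tilde when they refer to $\tilde\delta$. In particular $\kappa>0$.

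In this section we allow *anchors*, which are agents held at fixed positions. They will be released later. A finite set $Z\subset S$ is *rich* if, for every $y\in S$, the nonnegative combinations of the pairs $(F(y,z),H(y,z))$, $z\in Z$, fill $T_y\oplus\operatorname{Sym}(T_y)$.

**Lemma 8.** Rich sets exist, and they span $\mathbb R^D$.

*Proof.* Fix $y$. The points $z=\pm t$ with $t\perp y$ give the pairs $(\pm w(\pi/2)t,\ \kappa tt^T)$, and $z=-y$ gives $(0,-P_y)$. These generate all pairs with zero force, and hence all pairs. Finitely many points suffice, and by continuity the same points work near $y$. Compactness gives a rich set.

If $Z$ lay in a hyperplane, then for $y$ in that hyperplane all the forces would lie in it too, so they could not span $T_y$. ∎

Fix a rich set of anchors. By tying an agent of style $\delta$ to them, we can cancel the force on it and add any symmetric matrix to its diagonal Jacobian block. We call this *trimming* the agent.

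A *circuit* consists of two *ports* of style $\delta$, at positions $y_1$ and $y_2$ that may coincide, and finitely many hidden agents. They are tied to each other and to the anchors so that:

- (i) the force on each port and each hidden agent vanishes;
- (ii) each agent of style $\tilde\delta$ is at angle $\pi/4$ from all its neighbors;
- (iii) the Jacobian block of the hidden agents is stable.

The *response* of the circuit is the matrix on $T_{y_1}\oplus T_{y_2}$ obtained by eliminating the hidden agents. With one style every response would be symmetric.

**Proposition 9.** For all $y_1,y_2$, every linear map of $T_{y_1}\oplus T_{y_2}$ is the response of a circuit.

*Proof.* Responses scale with the weights, and they add when circuits are joined at their ports. Their closure $\mathcal R(y_1,y_2)$ is therefore a convex cone. By trimming, it contains all symmetric block diagonal matrices. Define the closed convex cone
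$$\mathcal L(y_1,y_2)=\Big\{(\Lambda,\Lambda'):\ \begin{pmatrix}0&\Lambda\\ \Lambda'^T&0\end{pmatrix}\in\mathcal R(y_1,y_2)\Big\}.$$

*Step 1: moving a port.* Let $(\Lambda,\Lambda')\in\mathcal L(h,y_2)$, let $G$ be symmetric positive definite on $T_h$, and put $K=K(y,h)$. We claim that
$$(KG\Lambda,\ KG\Lambda')\in\mathcal L(y,y_2).\tag{8}$$

Take a circuit approximating the given pair and multiply its weights by $\zeta>0$. Tie a new port $y$ to $h$ with weight $1/\zeta$. Trim $y$ and $h$ so that, after the old hidden agents are eliminated, the Jacobian on $(y,h,y_2)$ is as close as we wish to
$$\begin{pmatrix}-\zeta^{-2}KGK^T&\zeta^{-1}K&0\\ \zeta^{-1}K^T&-G^{-1}&\zeta\Lambda\\0&\zeta\Lambda'^T&0\end{pmatrix}.$$
Now declare $h$ hidden. Condition (iii) holds by Lemma 5. Eliminating $h$ shows that $\mathcal R(y,y_2)$ contains
$$\begin{pmatrix}0&KG\Lambda\\(KG\Lambda')^T&\zeta^2\Lambda'^TG\Lambda\end{pmatrix}.$$
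Letting $\zeta\to0$ proves (8).

*Step 2: arbitrary linear maps.* Consider the endomorphisms $B$ of $T_{y_1}$ for which $(\Lambda,\Lambda')\mapsto(B\Lambda,B\Lambda')$ preserves $\mathcal L(y_1,y_2)$. They form a closed convex cone that is closed under products.

Move the port to a nearby point and back, using (8) twice. This shows that the cone contains $KGK^T$ for an invertible $K$ and every positive definite $G$. So it contains all positive semidefinite matrices. For orthonormal $e,e'$ it then contains
$$ee^T\,(e\pm e')(e\pm e')^T\,e'e'^T=\pm ee'^T,$$
and hence also $\pm ee^T$. Since $\dim T_{y_1}\ge2$, it contains every matrix.

Any two points are joined by short steps on which $K$ is invertible. The two ports play symmetric roles. Therefore, for all linear maps $B_a:T_{h_a}\to T_{y_a}$,
$$(\Lambda,\Lambda')\in\mathcal L(h_1,h_2)\ \Longrightarrow\ (B_1\Lambda B_2^T,\ B_1\Lambda'B_2^T)\in\mathcal L(y_1,y_2).\tag{9}$$

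*Step 3: using the second style.* Place an agent of style $\tilde\delta$ at $b$, and take orthonormal $t_1,t_2\in T_b$. Tie it with unit weights to four agents $h_1,\dots,h_4$ of style $\delta$, at angle $\theta=\pi/4$ in the directions $t_1,t_2,-t_1,-t_2$. The force on $b$ vanishes. Its diagonal block is $-H_b$, where
$$H_b=4\tilde w\cos\theta\,I+2\tilde\kappa\sin\theta\,(t_1t_1^T+t_2t_2^T)>0 .$$
Trim all four neighbors. Use $h_1,h_2$ as ports, and give $h_3,h_4$ the diagonal blocks $-rI$. For large $r$ this is a circuit, by Lemma 5.

Transport the tangent spaces to $b$. Then $H_b$, $K_a=K(h_a,b)$ and $\tilde K_a=\tilde K(b,h_a)$ are all diagonal in an orthonormal basis beginning with $t_1,t_2$. As $r\to\infty$, the diagonal blocks of the response tend to symmetric matrices, which trimming removes. Hence $\mathcal L(h_1,h_2)$ contains
$$(\Lambda,\Lambda')=(K_1H_b^{-1}\tilde K_2,\ K_2H_b^{-1}\tilde K_1).$$
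Up to a common positive factor, the $(1,1)$ entries of this pair are $(f''\tilde w,\ w\tilde f'')$, and the $(2,2)$ entries are $(w\tilde f'',\ f''\tilde w)$. These numbers are positive, and
$$f''\tilde w-w\tilde f''=\frac{\tilde\delta-\delta}{\pi}\sin\theta\neq0 .\tag{10}$$
So the two pairs of entries span $\mathbb R^2$.

Apply (9) with $B_1=a_1t_j^T$ and $B_2=a_2t_j^T$, for $j=1,2$ and arbitrary vectors $a_1,a_2$. Sums of the resulting pairs give all pairs. Thus $\mathcal L(y_1,y_2)$ is the whole space.

*Step 4: diagonal blocks.* Hiding the second port of a circuit with response close to $\begin{pmatrix}0&\Lambda\\ \Lambda'^T&-I\end{pmatrix}$ leaves a block close to $\Lambda\Lambda'^T$ at the first port. This block is arbitrary, and the same can be done at the other port. The responses are therefore dense among all matrices. A dense convex subset of a finite-dimensional vector space is the whole space. ∎

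## VI. A rigid minority

We now replace the anchors by ordinary agents that keep their relative positions. Let $Z=\{z_k\}$ be rich, with $Z=-Z$. Place an agent of style $\delta$ at each point and give every pair the weight $1/w(\theta_{kl})$. We call this group the *frame*.

Since $\sum_kz_k=0$, the frame is in equilibrium. By (3), its Jacobian is $-Q$, where
$$Q(u)=-\Big|\sum_ku_k\Big|^2+\sum_{k<l}\frac{\kappa\,(u_k\cdot z_l+u_l\cdot z_k)^2}{w(\theta_{kl})\sin\theta_{kl}}.\tag{11}$$
Antipodal pairs contribute zero to the sum, and for them the numerator vanishes identically. By (5), $Q$ is positive on every displacement with $\sum_ku_k=0$ that is not a rotation. It is enough, then, to detect and oppose displacements of the centroid.

Call real coefficients $a=(a_k)$ *null at $y$* if $\sum_ka_kF(y,z_k)=0$ and $\sum_ka_kH(y,z_k)=0$. If also $a\ge0$, call $(y,a)$ a *sensor*. An agent at $y$, tied to the frame with these weights, feels to first order only the force
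$$C_{y,a}u=\sum_ka_kK(y,z_k)u_k .$$

**Lemma 10.** There are finitely many sensors, with maps $C_\nu$, such that $C_\nu u=0$ for all $\nu$ implies $\sum_ku_k=0$.

*Proof.* By finite dimensionality, we may suppose that $C_{y,a}u=0$ for every sensor. The same then holds for all null $a$. Indeed, write $a=a^+-a^-$. Richness gives $b\ge0$ such that $a^-+b$ is null, and then $a^++b$ is null too.

Take independent $z,z'\in Z$, with angular coordinates $0$ and $\psi\in(0,\pi)$ on their great circle. Let $y\neq\pm z,\pm z'$ have coordinate $\varphi$ on this circle, and let $t$ be a unit tangent to the circle at $y$.

Give each of the points $\pm z$ the weight $1/w(\theta(y,\pm z))$. By (1) and (4), their forces cancel and their matrices $H$ add up to $\chi(\varphi)\,tt^T$. Here $\chi$ is $\pi$-periodic, and
$$\chi(\varphi)=\frac{\kappa(1+\delta)\sin\varphi}{\delta+\kappa^2\varphi(\pi-\varphi)}\qquad(0<\varphi<\pi).$$
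The function $\chi$ is analytic away from $\pi\mathbb Z$ and has a corner at each point of $\pi\mathbb Z$. For $\delta>0$ it behaves like a positive multiple of $|\varphi|$ near zero, and for $\delta=0$ like $1+|\varphi|/\pi$. So $\chi(\varphi)$ and $\chi(\varphi-\psi)$ are linearly independent functions.

Divide the weights at $\pm z$ by $\chi(\varphi)$, and subtract the corresponding weights at $\pm z'$ divided by $\chi(\varphi-\psi)$. The result is null at $y$. Put $g(z)=u(z)+u(-z)$, and let $\perp$ denote the component orthogonal to $z$ and $z'$. By (4), this component of $C_{y,a}u=0$ reads
$$\frac{g(z)^\perp}{\chi(\varphi)}=\frac{g(z')^\perp}{\chi(\varphi-\psi)}.$$
Varying $\varphi$ gives $g(z)^\perp=0$.

Thus $g(z)\in\operatorname{span}(z,z')$ for every such $z'$. Since $Z$ spans $\mathbb R^D$ and $D\ge3$, the vector $g(z)$ is parallel to $z$. It is also tangent at $z$, so it vanishes. Summing over antipodal pairs finishes the proof. ∎

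**Proposition 11.** There is a weighted society with styles in $\{\delta,\tilde\delta\}$, without anchors, that has an equilibrium $\xi^0$ with these properties. It includes an agent at each point of $Z$, and its linearization is Hurwitz modulo rotations.

*Proof.* Start with the frame. For each sensor $(y,a)$ of Lemma 10, add two agents of style $\delta$ at $y$, each tied to the frame with weights $\zeta a$. Make them the ports of a circuit, anchored on the frame, with response
$$E=\begin{pmatrix}-I&0\\-3I&-I\end{pmatrix},\qquad\text{for which}\qquad (I\ \ I)\,E^{-1}\begin{pmatrix}I\\ I\end{pmatrix}=I .\tag{12}$$
Multiply the weights of this circuit by $\zeta^3$.

All added agents are in equilibrium. They exert a load of size $O(\zeta)$ on the frame. This load is orthogonal to rotations. To see it, change every style to $\delta$. By (ii), the changed agents remain in equilibrium, and no other force is affected. All forces now derive from a rotation-invariant energy, and they vanish outside the frame.

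The tie $kl$ of the frame exerts the forces $w(\theta_{kl})\nabla(z_k\cdot z_l)$. By (5), these vectors span the orthogonal complement of the rotations. We can therefore cancel the load by changing the weights of the frame by $O(\zeta)$. For small $\zeta$ the weights stay positive, and we have an exact equilibrium $\xi^0$.

Eliminate the hidden agents of the circuits. The frame block becomes $-Q+O(\zeta)$. Each pair of ports has the block $\zeta^3E$, which is Hurwitz. The couplings between a port and the frame are $\zeta C_\nu+O(\zeta^3)$ and $\zeta C_\nu^T+O(\zeta^3)$. Eliminating the ports and using (12) leaves
$$\Sigma=-Q-\zeta^{-1}\sum_\nu C_\nu^TC_\nu+O(\zeta).$$

Restrict to displacements orthogonal to rotations. By (11) and Lemma 10, $Q$ is positive definite there on the common kernel of the $C_\nu$. By compactness, $Q+\zeta^{-1}\sum_\nu C_\nu^TC_\nu$ is then bounded below there by a positive constant, uniformly for small $\zeta$. Fix $\zeta$ so that the compression of $\Sigma$ has negative definite symmetric part. By equivariance, $\Sigma$ annihilates rotations. So it has exactly $D(D-1)/2$ zero eigenvalues, and the others have negative real part.

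Give unit masses to the frame. The block of all the other agents is stable, by Lemma 5. Scale their masses down and apply Lemma 5 again. All but $D(D-1)/2$ eigenvalues of the full linearization then have negative real part. The remaining ones are the zero eigenvalues of the rotations. ∎

## VII. Dynamics: what can a mixed society do?

We first use anchors to produce projections of affine forces on agents that may be anywhere on the sphere.

**Lemma 12.** Let $x_1,\dots,x_r$ be agents with styles in $\{\delta,\tilde\delta\}$. Fix $\eta>0$ and target forces
$$Y_i(x)=P_{x_i}\Big(a_i+\sum_jW_{ij}x_j\Big),$$
with arbitrary vectors $a_i$ and matrices $W_{ij}$. One can add anchors, auxiliary agents with joint state $q$, and ties, so that the following holds.

For each fixed $x\in S^r$ the auxiliary agents have an equilibrium $q^*(x)$, which is $C^1$ in $x$. At this equilibrium the force on $x_i$ is within $\eta$ of $Y_i(x)$. For suitable auxiliary masses and a suitable chart, the function $\Psi_1(q,x)=|q-q^*(x)|^2$ has negative derivative along the auxiliary dynamics, with $x$ fixed, whenever $0<\Psi_1\le r_1$. The number $r_1>0$ does not depend on $x$.

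*Proof.* Let $F_i$ and $K_i$ correspond to the style of agent $i$. By symmetry,
$$\int F_i(x,z)(1+a\cdot z)\,dz=\alpha_iP_xa,\qquad\int F(s,x)\,ds=\beta x,\qquad\int K_i(x,o)\,do=\beta_iP_x .\tag{13}$$
The constants are positive. Indeed, $\alpha_i$ and $\beta$ are positive multiples of $\int w\sin^2\theta$ for the relevant style. Also $(D-1)\beta_i$ is the integral of
$$\operatorname{tr}K_i=w(D-2+\cos^2\theta)+\kappa\sin\theta\cos\theta,$$
whose last term integrates to zero. Hence
$$P_{x_i}W_{ij}x_j=\frac1{\beta\beta_i}\iint K_i(x_i,o)\,W_{ij}\,F(s,x_j)\,do\,ds .$$
Riemann sums approximate this uniformly by finitely many terms
$$K_i(x_i,o)\,\Gamma\,F(s,x_j),\qquad\Gamma:T_s\to T_o .$$

For each term, Proposition 9 provides a circuit with ports at $o$ and $s$ and response $-G^{-1}$, where
$$G=\begin{pmatrix}\gamma I&\Gamma\\0&\gamma I\end{pmatrix},\qquad\gamma>0 .$$
By Lemma 5, the Jacobian of the whole circuit, ports included, is stable. The port block of its inverse is $-G$. Multiply the weights of the circuit by $\zeta^{-2}$. Tie $o$ to $x_i$, and $s$ to $x_j$, with weight $\zeta^{-1}$.

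Up to the factor $\zeta^{-2}$, the forces on the circuit undergo a $C^1$ perturbation of size $O(\zeta)$, uniformly in $x$. The implicit function theorem gives $q^*(x)$, with port displacements
$$\zeta\,G\begin{pmatrix}F(o,x_i)\\F(s,x_j)\end{pmatrix}+o(\zeta).$$
By Lyapunov's theorem, there is a chart in which the unperturbed Hurwitz linearization has negative definite symmetric part. This property persists in a fixed neighborhood for small $\zeta$, which gives the claim about $\Psi_1$.

The circuit exerts the forces
$$\begin{aligned}&\zeta^{-1}F_i(x_i,o)+K_i(x_i,o)\,\Gamma F(s,x_j)+O(\gamma)+o(1)&&\text{on }x_i,\\&\zeta^{-1}F_j(x_j,s)+O(\gamma)+o(1)&&\text{on }x_j .\end{aligned}$$
Choose $\gamma$, and then $\zeta$, so that the sum of all the errors is small.

It remains to cancel the terms of order $\zeta^{-1}$ and to add $P_{x_i}a_i$. Ties from $x_i$ to new anchors approximate uniformly any field $\int F_i(x_i,z)g(z)\,dz$ with $g$ continuous. The sign of $g$ is irrelevant, because by (13) adding a constant to $g$ changes nothing. A linear $g$ gives $P_{x_i}a_i$. A negative $g$ concentrated near $o$ approximates $-\zeta^{-1}F_i(x_i,o)$, and the terms at $s$ are treated in the same way. These ties do not act on the auxiliary agents. ∎

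**Proof of Theorem 1.** We build a weighted society in which the factions are single agents $y_k$ of mass $\omega_k$, and then apply Lemma 4.

*Step 1: target forces.* Let $\sigma(t)=t/\sqrt{1+t^2}$. By Cybenko's theorem [17], the constants and the functions $\sigma\circ g$, with $g$ affine, span a dense subspace of the continuous functions on any compact subset of Euclidean space. Choose affine functions $g_\nu$ and vectors $a_k,b_{k\nu}$ such that
$$\Big|a_k+\sum_\nu b_{k\nu}\,\sigma(g_\nu(y))-\omega_kX_k(y)\Big|<\frac{\omega_k\varepsilon}4\qquad\text{on }S^n .$$

Fix orthonormal $e_1,e_2$. For each $\nu$ introduce an agent $v_\nu$ of style $\delta$. Prescribe the target forces
$$P_{v_\nu}\big(e_1+g_\nu(y)e_2\big)\ \text{ on }v_\nu,\qquad P_{y_k}\Big(a_k+\sum_\nu b_{k\nu}\,(e_2\cdot v_\nu)\Big)\ \text{ on }y_k .\tag{14}$$
They have the form required in Lemma 12.

Let $v_\nu^*(y)$ be the unit vector along $e_1+g_\nu(y)e_2$, so that $e_2\cdot v_\nu^*=\sigma(g_\nu(y))$. Choose $r_2\in(0,1)$ such that the target force on $y_k$ is within $\omega_k\varepsilon/2$ of $\omega_kX_k(y)$ whenever $\theta(v_\nu,v_\nu^*)\le r_2$ for all $\nu$. Apply Lemma 12 to $x=(y,v)$, with
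$$2\eta<\min\{\sin r_2,\ \min_k\omega_k\varepsilon/4\}.$$

*Step 2: releasing the anchors.* Enlarge the set of anchors to a rich set with $Z=-Z$. Replace the anchors by the corresponding agents of the society of Proposition 11, whose state we call $\xi$.

The group $O(D)$ acts freely near the orbit of $\xi^0$, and this orbit is a hyperbolic sink in the quotient. So there is a smooth invariant Lyapunov function $\Psi_0(\xi)$ near the orbit. It vanishes on the orbit. Elsewhere it is positive and has negative derivative along the isolated dynamics of $\xi$.

Let $R(\xi)\xi^0$ be the point of the orbit nearest to $\xi$. The map $R$ takes values in $O(D)$, is smooth near the orbit, and is equivariant. Define a compact set $\mathcal T$ of states by
$$\Psi_0(\xi)\le r_0,\qquad\Psi_1(R^{-1}q,R^{-1}x)\le r_1,\qquad\theta\big(R^{-1}v_\nu,\,v_\nu^*(R^{-1}y)\big)\le r_2\ \text{ for all }\nu .\tag{15}$$

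In the coordinates rotated by $R^{-1}$, the former anchors approach their original positions as $r_0\to0$. Choose $r_1$ small, and then $r_0$ small, so that in these coordinates:

- (a) on $\mathcal T$, the forces on $y_k$ and $v_\nu$ are within $2\eta$ of (14);
- (b) on the face $\Psi_1=r_1$, the motion of $q$ makes a negative contribution to $\dot\Psi_1$.

On a face where an angle equals $r_2$, the target force on $v_\nu$ has component at least $\sin r_2$ toward $v_\nu^*$. So (a) also gives:

- (c) on that face, the motion of $v_\nu$ makes a negative contribution to the derivative of the angle.

*Step 3: time scales.* We make three choices in order. None of them affects (a)–(c).

First, scale down all masses of $\xi$ by a common factor, so that their sum is below $\varepsilon/6$. Multiply the internal weights of $\xi$ by a large common factor. The forces exerted on $\xi$ by the other agents are bounded, so we obtain $\dot\Psi_0<0$ on the face $\Psi_0=r_0$. The speeds of $R$ and $y$ are now bounded on $\mathcal T$, independently of the remaining masses.

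Second, make the masses of the $v_\nu$ so small that their sum is below $\varepsilon/6$ and the contribution (c) outweighs those of $R$ and $y$. The speeds of the $v_\nu$ are now bounded too.

Third, scale down the masses of $q$ by a common factor, so that their sum is below $\varepsilon/6$ and the contribution (b) outweighs those of $R$, $y$ and $v$.

Each function in (15) now has strictly negative derivative on its own face. The faces are compact, so this remains true near them for $\eta'$-solutions, with some $0<\eta'<\varepsilon/4$. Let $\mathcal T^\circ$ be the open set on which the inequalities (15) are strict. No $\eta'$-solution can leave $\mathcal T^\circ$.

*Step 4: conclusion.* By (a), on $\mathcal T$ the force on $y_k$ is within $3\omega_k\varepsilon/4$ of
$$\omega_k\,R\,X_k(R^{-1}y)=\omega_kX_k(y).$$
Equivariance is used here: it makes the orientation of the frame irrelevant. Every $\eta'$-solution in $\mathcal T^\circ$ therefore satisfies $|\dot y_k-X_k(y)|<\varepsilon$. For each $y\in S^n$, the state with $\xi=\xi^0$, $v=v^*(y)$ and $q=q^*(y,v)$ belongs to $\mathcal T^\circ$.

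Apply Lemma 4 with tolerance $\eta'$. Let $U$ consist of the states whose class diameters are below $\rho$ and whose centers lie in $\mathcal T^\circ$. Assertions 2 and 3 follow. The total mass outside the factions is less than $\varepsilon/2$, which gives assertion 1. ∎

**Proof of Theorem 2.** Propositions 6 and 7 settle all single styles, and hence also all sets $\Delta$ when $D=2$. Let $D\ge3$ and let $\Delta$ contain two styles. Apply Theorem 1 with $n=2$, equal shares, $\varepsilon=1/10$ and
$$X_1=-P_{y_1}y_2,\qquad X_2=-P_{y_2}y_1 .$$
The overlap $s=y_1\cdot y_2$ satisfies $\tau\dot s\le-2(1-s^2)+2\varepsilon$, which is negative near $s=-1/2$. So every perturbed solution starting in the nonempty open set $U'=U\cap\{s<-1/2\}$ keeps $s<-1/2$ forever. ∎

**Proof of Corollary 3.** Join copies of the society just constructed in a chain, adding at most one edge at each agent. The resulting graph is connected and has bounded degree. Since $|F_\delta|\le1$ for every style, each copy follows a perturbed solution, whatever its neighbors do.

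A copy starting in $U'$ keeps $|y_1+y_2|/2\le1/2$. Its mean vector thus has length at most $1/2+3\varepsilon=4/5$ at all times. The copies start in $U'$ independently, with a fixed probability $p>0$. By Chernoff's bound, at least a fraction $p/2$ of them do so, except with probability exponentially small in $N$. On that event the mean vector of the whole society always has length at most $1-p/10$. The last assertion is Proposition 6. ∎

## VIII. Discussion: styles and cultural wars

For the dimension $D=5$ used in [5], the theorems isolate the role of cognitive diversity. With uniformly distributed issues and one style, no connected network sustains disagreement from a set of initial states of positive measure. With two styles, there are networks in which two camps repel each other although each agent is attracted to every neighbor. The difference of styles enters the proof only through (10). The factions may all have the same style, so an arbitrarily small fraction of agents of the other style is enough.

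Other choices of $X$ give other conflicts. Where the faction centers span $\mathbb R^D$, their configurations modulo $O(D)$ form a manifold of dimension $n(D-1)-D(D-1)/2$. Any compactly supported continuous vector field on this manifold lifts to an equivariant one. Choosing a field with an attracting limit cycle, and $\varepsilon$ small, gives factions whose mutual angles oscillate forever.

One can also fix a pattern $y^*$ and take
$$X=-\nabla\sum_{k,l}(y_k\cdot y_l-y_k^*\cdot y_l^*)^2 .$$
The polynomial has finitely many critical values, so a small sublevel set traps the centers once $\varepsilon$ is small. Any finite pattern of moral vectors, with any assignment of the two styles, can thus be maintained approximately, up to a common orthogonal transformation. In particular, the corroboration seekers can be widely spread while the novelty seekers are almost unanimous. The opposite relation found in [5], for homogeneous groups and a mean issue, does not extend to all mixed networks with a uniform agenda.

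## IX. Conclusions and perspectives

For noiseless learning on uniformly distributed issues, we have determined exactly which sets of cognitive styles guarantee consensus. For $D\ge3$, any two styles allow suitable networks to approximate every continuous equivariant law of motion for factions, with a velocity error that stays small for all time.

These are existence results. The networks depend on the two styles, on $X$ and on $\varepsilon$, and we give no bound on their size. The set $U$ and the constant in Corollary 3 may be very small. The perturbations we allow are bounded, so thermal noise is not covered. It remains open whether mixed styles sustain disagreement on typical social networks, such as the Barabási–Albert and Facebook graphs studied in [5].
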